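# The Sharp Shift Threshold of the Greedy Frank-Wolfe Algorithm for the Max-Cut SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy Frank-Wolfe algorithm for the Max-Cut semidefinite program multiplies a factor by a shifted cost matrix $C+\sigma I$ and normalizes its rows. Its convergence theory requires a shift that makes the objective convex. In experiments, far smaller shifts work and the zero shift fails. We show that from every start of rank $n$, the even and odd iterates converge to a global solution of a bipartite semidefinite program. The algorithm therefore solves the Max-Cut relaxation above an explicit threshold $\sigma^*(C)$ and oscillates below it. Our main result concerns Gaussian costs with limiting spectrum $[-2,2]$, for which convexity requires a shift of about $2$. We prove that $\sigma^*=(\tfrac12+o(1))(15\pi/4n)^{2/5}$, and we compute the fraction of the optimum reached below the threshold.

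## 1 Introduction

We consider the semidefinite relaxation of Max-Cut [2] and its dual,

$$\mathrm{SDP}(C)=\max\{\langle C,X\rangle: X\succeq0,\ X_{ii}=1\}=\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq C\}.\tag{1}$$

Let $\mathcal X_r$ be the set of $n\times r$ matrices with unit rows. Aktaş and Kroer [1] proposed to write $X=BB^T$ with $B\in\mathcal X_r$, as in [3], and to apply the Frank-Wolfe algorithm with unit steps to $\langle C+\sigma I,BB^T\rangle$. This gives the greedy Frank-Wolfe (GFW) iteration

$$B_{k+1}=T(B_k):=D_k^{-1}AB_k,\qquad A=C+\sigma I,\tag{2}$$

where $D_k$ is the diagonal matrix of row norms of $AB_k$. The shift leaves the solutions of (1) unchanged, but it changes the algorithm.

**Assumption 1.1.** The matrix $C$ is real symmetric of size $n\ge2$, and $A$ is invertible. This excludes at most $n$ shifts.

For $\sigma>-\lambda_{\min}(C)$ the objective is strongly convex, and the Kurdyka-Łojasiewicz inequality gives convergence to a stationary point [1]. The best experimental results in [1] lie far outside this range. They use $C=(G+G^T)/n$ with $G$ standard Gaussian and $n=20{,}000$, where convexity requires $\sigma\approx0.02$. The shifts $10^{-3}$ and $2.5\times10^{-3}$ work, a convexifying shift is slower, and $\sigma=0$ fails. This raises the question of how much shift GFW needs to solve (1).

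Second-order critical points of the factorized problem are optimal for generic costs when $r(r+1)/2>n$ [4], though not for all costs [5], and they are nearly optimal for large $r$ [6]. Sequential row updates increase the objective without a shift [7, 8], so our question is specific to the parallel update. For $r=1$, parallel updates eventually have period at most two [10]. Ru, Li, Gao and Jiang [9] recently proved global convergence of a generalized Reimpell-Werner iteration, which is closely related to (2) with $A\succeq0$. We claim no novelty for that case. Our proof for indefinite $A$ has the same three ingredients as theirs: convergence, exclusion of singular normalizers, and a dual certificate. For Gaussian costs, Montanari and Sen [11] found the leading order of (1). Bhardwaj and Narayanan [12] proved polynomial lower bounds on the ranks of solutions of random instances.

Let $D^*$ be the dual solution of (1), and define

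$$\sigma^*(C)=-\tfrac12\lambda_{\min}(D^*+C).\tag{3}$$

We first show that from every start of rank $n$, GFW converges to a global solution of (1) if $\sigma>\sigma^*(C)$, and to a cycle of length two if $\sigma<\sigma^*(C)$. Our main contribution is the analysis of this transition for $W=(G+G^T)/\sqrt{2n}$. Put

$$\eta=\Big(\frac{15\pi}{4n}\Big)^{2/5}.$$

We prove that $\sigma^*(W)/\eta\to1/2$ in probability. For $\sigma=s\eta$ with $0\le s\le1/2$, the algorithm reaches the fraction $2p-1+o(1)$ of the optimum, where

$$p^{2/5}-(1-p)^{2/5}=2s.$$

This fraction is $0$ at zero shift and about $0.74$ at half the threshold. In the scaling of the experiment above, the asymptotic threshold is about $2.6\times10^{-4}$, between the shift that failed and the smallest one that worked.

These results are unconditional for starts of rank $n$. At the rank $\lceil\sqrt{2n}\rceil$ used in [1], we show that $\sigma^*$ still separates attraction to the solutions from almost sure failure. Our global results for $r<n$ assume that the row norms in (2) do not collapse to zero, a condition similar to one used in [7].

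The main difficulty is that (3) involves the bottom of the spectrum of $D^*+W$, while $D^*$ is an implicit function of all of $W$. We handle this by conditioning on the primal and dual solutions, which leaves a strongly log-concave law.

Section 2 recalls the tools we use. Section 3 treats general costs, and Section 4 treats Gaussian costs. Appendix A constructs approximate primal and dual solutions. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\rho(\cdot)$ is the spectral radius.

## 2 Review of Existing Results

### 2.1 The Max-Cut SDP

Both problems in (1) are strictly feasible. A feasible pair $(X,D)$ is optimal exactly when $(D-C)X=0$. Taking diagonals shows that $D^*$ is unique. For almost every $C$ the primal solution is also unique, since a support function is differentiable almost everywhere. Its rank $\ell$ then satisfies $\ell(\ell+1)/2\le n$ [15].

We also need the bipartite relaxation from Grothendieck's inequality [13]:

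$$\mathrm{Gr}(A)=\max\{\Phi(U,V): r\ge1,\ U,V\in\mathcal X_r\},\qquad \Phi(U,V)=\langle U,AV\rangle.$$

The following is the inequality of [6], applied to the cost $\frac12\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$.

**Proposition 2.1.** Let $r\ge2$. At a critical point of $\Phi$ on $\mathcal X_r\times\mathcal X_r$ with negative semidefinite Riemannian Hessian, $\Phi\ge(1-\frac2{r-1})\mathrm{Gr}(A)$.

### 2.2 Unstable Fixed Points

The next lemma is the standard argument behind saddle avoidance [16]. We include it because our maps need not be local diffeomorphisms.

**Lemma 2.2.**

1. If invertible matrices $L_k$ converge to $L$ and the products $L_k\cdots L_0$ are bounded, then $\rho(L)\le1$.
2. If a $C^1$ map has derivative $L$ with $\rho(L)>1$ at a fixed point, then the points whose orbits stay in a sufficiently small neighborhood of it form a null set.

*Proof.* Suppose $\rho(L)>1$. Split the space into invariant subspaces $E^u\oplus E^c$, for eigenvalues of modulus greater than one and at most one. Choose norms and $a>b>1$ so that $L$ expands $E^u$ by at least $a$ and $E^c$ by at most $b$. Use the maximum of the two norms, and fix $0<\epsilon<(a-b)/2$. By induction, a sequence with $\|y_{k+1}-Ly_k\|\le\epsilon\|y_k\|$ and $\|y_0^u\|>\|y_0^c\|$ keeps the latter inequality and grows at least like $(a-\epsilon)^k$.

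For the first statement, start such a sequence at a late index and use invertibility of the earlier factors. For the second, apply the observation to the difference of two orbits in a chart. It shows that the points in question form a Lipschitz graph over a subset of $E^c$. ∎

### 2.3 Gaussian Matrices

The matrix $W=(G+G^T)/\sqrt{2n}$ has density proportional to $\exp(-n\|W\|_F^2/4)$. Its eigenvectors are Haar distributed and independent of its eigenvalues. An event has *overwhelming probability* if it fails with probability $O(n^{-K})$ for every $K$. We write $Y=\tilde O(y)$ if, for every $\epsilon>0$, we have $\|Y\|\le n^\epsilon y$ with overwhelming probability.

Besides Gaussian concentration and the Hanson-Wright and matrix Bernstein inequalities [18], we use four facts.

**(G1) Rigidity [17].** We have $\|W\|\le2+\tilde O(n^{-2/3})$. Uniformly over intervals, the number of eigenvalues in an interval is $n$ times its semicircle measure, up to $\tilde O(1)$.

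**(G2) Random subspaces.** Let $Q$ be a Haar $d\times q$ orthonormal frame, with $n/2\le d\le n$. For a fixed symmetric $F$ and a fixed $d\times q'$ matrix $Y$,

$$Q^TFQ=\frac{\operatorname{tr}F}{d}I+\tilde O\Big(\frac{\sqrt q\,\|F\|_F+q\|F\|}{n}\Big),\qquad Q^TY=\tilde O\Big(\|Y\|\sqrt{\frac{q+q'}n}\Big).$$

These follow from concentration of quadratic and linear forms on the sphere and $1/4$-nets [18]. The first error is in particular $\tilde O(\|F\|\sqrt{q/n})$.

**(G3) Sudakov-Fernique [19].** If two Gaussian processes have the same means and the second has larger increment variances, then the second has the larger expected supremum.

**(G4) Hargé's inequality [14].** If $Y$ has a log-concave density with respect to the law of a Gaussian vector $Y_0$, then $\mathbb E\varphi(Y-\mathbb EY)\le\mathbb E\varphi(Y_0-\mathbb EY_0)$ for every convex $\varphi$.

## 3 Global Convergence of GFW for an Arbitrary Shift

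We first identify $\sigma^*=\sigma^*(C)$ as the smallest shift at which the two relaxations agree.

**Lemma 3.1.** If $\sigma\ge\sigma^*$, then $\mathrm{Gr}(A)=\mathrm{SDP}(C)+n\sigma$. If $\sigma>\sigma^*$, the maximizers of $\Phi$ are exactly the pairs $(B,B)$ with $BB^T$ optimal for (1). If $\sigma<\sigma^*$, then $\mathrm{Gr}(A)>\mathrm{SDP}(C)+n\sigma$.

*Proof.* For $U,V\in\mathcal X_r$, put $Y_\pm=(U\pm V)/2$. For every diagonal $D$,

$$\operatorname{tr}D-\Phi(U,V)=\langle Y_+,(D-A)Y_+\rangle+\langle Y_-,(D+A)Y_-\rangle.\tag{4}$$

Take $D=D^*+\sigma I$. Then $D-A=D^*-C\succeq0$ and $\lambda_{\min}(D+A)=2(\sigma-\sigma^*)$. This proves the first two statements.

If $\sigma<\sigma^*$, choose $y$ with $y^T(D+A)y<0$. Take an optimal factor $B$ and a unit vector $a$ with $Ba=0$, adding a zero column if necessary. For small $t$, set

$$Y_+=\operatorname{diag}\big(\sqrt{1-t^2y_i^2}\big)B,\qquad Y_-=t\,ya^T.$$

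The matrices $Y_+\pm Y_-$ have unit rows. Since $(D-A)B=0$, the first term on the right of (4) is $O(t^4)$. The second is a negative multiple of $t^2$. ∎

We call an infinite run of (2) *regular* if $\limsup_k\det(D_kD_{k+1})>0$.

**Lemma 3.2.** In a regular run, $B_{2k}\to U$ and $B_{2k+1}\to V$ for some $U,V\in\mathcal X_r$. Moreover,

$$AU=D_eV,\qquad AV=D_oU,\tag{5}$$

where $D_e=\lim D_{2k}$ and $D_o=\lim D_{2k+1}$ are positive definite. If $L=D_o^{-1}AD_e^{-1}A$ satisfies $\rho(L)\le1$, then $\Phi(U,V)=\mathrm{Gr}(A)$.

*Proof.* Let $h(B)$ be the sum of the row norms of $AB$, so that $h(B_k)=\Phi(B_{k+1},B_k)$. By symmetry of $A$,

$$h(B_{k+1})-h(B_k)=\langle B_{k+2}-B_k,D_{k+1}B_{k+2}\rangle=\tfrac12\|D_{k+1}^{1/2}(B_{k+2}-B_k)\|_F^2.\tag{6}$$

By regularity, some subsequence converges to a point $U$ such that $T$ is analytic near both $U$ and $T(U)$. After dropping $B_0$ if necessary, we may take its indices to be even. The numbers $e_k=h(U)-h(B_k)$ decrease to zero.

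Suppose $B_k$ is near $U$. Then (6) gives $e_k-e_{k+2}\ge c\|B_{k+2}-B_k\|_F^2$. The Euclidean gradient of $h$ at $B_k$ is $D_{k+1}B_{k+2}$, so the Riemannian gradient is $O(\|B_{k+2}-B_k\|_F)$. The Łojasiewicz inequality bounds $e_k^\theta$ by a multiple of this gradient, for some $\theta\in(0,1)$. As in [20], concavity of $t^{1-\theta}$ gives

$$\|B_{k+2}-B_k\|_F\le c'(e_k^{1-\theta}-e_{k+2}^{1-\theta}).$$

Summing from a late index of the subsequence shows that the even iterates stay near $U$ and have finite length. This proves convergence and (5).

Finally, $\rho(L)=\|D_o^{-1/2}AD_e^{-1/2}\|^2$. If this is at most one, every feasible pair satisfies $\Phi(U',V')\le(\operatorname{tr}D_o\operatorname{tr}D_e)^{1/2}=\Phi(U,V)$. ∎

**Theorem 3.3 (Shift threshold).** Let $B_0\in\mathcal X_r$ have rank $n$. Then the run is well defined and regular, and its limits satisfy $\Phi(U,V)=\mathrm{Gr}(A)$. Furthermore:

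1. If $\sigma>\sigma^*$, then $B_k$ converges to a factor of a global solution of (1).
2. If $\sigma<\sigma^*$, then $U\ne V$. If also $D^*+\sigma I\succ0$, neither $UU^T$ nor $VV^T$ solves (1).

*Proof.* By induction $B_k$ has rank $n$, so no row of $AB_k$ vanishes. We have

$$\det(B_{k+2}B_{k+2}^T)=\frac{(\det A)^4}{\det(D_kD_{k+1})^2}\det(B_kB_k^T).$$

These Gram determinants lie in $(0,1]$. Hence $\det(D_kD_{k+1})$ cannot tend to zero, and the run is regular.

Put $L_k=D_{2k+1}^{-1}AD_{2k}^{-1}A$. Since $L_k\cdots L_0B_0=B_{2k+2}$ and $B_0$ has a right inverse, the products $L_k\cdots L_0$ are bounded. Lemmas 2.2 and 3.2 give $\Phi(U,V)=\mathrm{Gr}(A)$.

Lemma 3.1 now gives the first statement, and it gives $U\ne V$ in the second. If $UU^T$ were optimal, then $AU=(D^*+\sigma I)U$. When $D^*+\sigma I\succ0$, this forces $V=T(U)=U$. The same argument applies to $V$. ∎

If $C$ has zero diagonal, then $D^*\succeq0$. In that case the extra condition holds for all $\sigma>0$, and $\sigma^*$ is at most half the convexifying shift.

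For smaller ranks we need a version of the dimension count of [4] that respects the symmetry of $A$.

**Lemma 3.4.** For almost every symmetric $A$ and all diagonal $D,D'$, the kernel of $\left(\begin{smallmatrix}D&-A\\-A&D'\end{smallmatrix}\right)$ has dimension less than $\sqrt{8n}$.

*Proof.* Suppose not. Semialgebraic selection gives an open set of invertible $A$ on which $D,D'$ are $C^1$ functions of $A$ and the kernel has constant dimension $q\ge\sqrt{8n}$. At one point, let the columns of $\binom UV$ be a basis of the kernel. Both $U$ and $V$ have rank $q$, because $A$ is invertible. Differentiating in a symmetric direction $E$ gives

$$U^TEV+V^TEU=U^T\dot DU+V^T\dot D'V.$$

Thus the left side, as a linear map of $E$, has rank at most $2n$.

Choose $Y$ with $V^TY=I$ and $K=U^TY$ invertible. On matrices $E=YHY^T$, the map becomes $H\mapsto KH+HK^T$. Its eigenvalues are $\kappa_a+\kappa_b$ for $a\le b$, where the $\kappa_a\ne0$ are the eigenvalues of $K$. The pairs with zero sum form a bipartite graph, so there are at most $q^2/4$ of them. The rank is therefore at least $q(q+1)/2-q^2/4>2n$, a contradiction. ∎

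**Theorem 3.5 (Low rank).** Fix $\sigma$ and $r\ge2$. The following hold for almost every $C$.

1. For almost every $B_0\in\mathcal X_r$, the run is well defined and, if it is regular, $\Phi(U,V)\ge(1-\frac2{r-1})\mathrm{Gr}(A)$. If in addition $r\ge\sqrt{8n}$, the conclusions of Theorem 3.3 hold for these regular runs.
2. Let $r(r+1)/2>n$ and $D^*+\sigma I\succ0$. Consider the set of starts for which $\langle C,B_kB_k^T\rangle\to\mathrm{SDP}(C)$. It contains a neighborhood of the optimal factors if $\sigma>\sigma^*$, and it is null if $\sigma<\sigma^*$.

*Proof.* We may assume that (1) has a unique solution, that Lemma 3.4 applies, and that neither $A$ nor any $As$ with $s\in\{\pm1\}^n$ has a zero entry.

The map $B\mapsto(AB)_i$ is a submersion unless all rows of $B$ are parallel, and in that case its value is nonzero. Its zero set therefore has codimension $r\ge2$. Hence the domain of $T$ is connected and has full measure. At a point of rank one, the derivative of $T$ is a direct sum of copies of the invertible matrix $D^{-1}A$, with $D$ the matrix of row norms. By analyticity, the derivative is nonsingular almost everywhere. Thus preimages of null sets are null, and almost every run is well defined.

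Cover the fixed points of $T^2$ whose derivative has spectral radius greater than one by countably many neighborhoods from Lemma 2.2. It follows that for almost every start with a regular run, the derivative of $T^2$ at $U$ has spectral radius at most one. This derivative is $D_o^{-1}\Pi_UAD_e^{-1}\Pi_VA$, where $\Pi_U,\Pi_V$ are the tangent projections. The bound says that $\|D_o^{-1/2}\Pi_UA\Pi_VD_e^{-1/2}\|\le1$, or equivalently

$$2\langle\dot U,A\dot V\rangle\le\langle\dot U,D_o\dot U\rangle+\langle\dot V,D_e\dot V\rangle$$

for all tangent vectors. This is the Hessian condition of Proposition 2.1.

If $Ua=0$ for some $a\ne0$, then $Va=0$ and the derivative sends $ya^T$ to $(Ly)a^T$. Hence $\rho(L)\le1$ and $\Phi(U,V)=\mathrm{Gr}(A)$. By (5) and Lemma 3.4, such an $a$ exists when $r\ge\sqrt{8n}$. This proves the first statement.

For the second, suppose the objective tends to $\mathrm{SDP}(C)$. Then $D_k\to D^*+\sigma I$, so the run is regular and converges to an optimal factor, which has rank less than $r$. Outside a null set, the preceding paragraph gives $\mathrm{Gr}(A)=\mathrm{SDP}(C)+n\sigma$. This is impossible for $\sigma<\sigma^*$.

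Now let $\sigma>\sigma^*$ and start near an optimal factor. By (6), Lemma 3.1 and compactness, all iterates stay near the optimal factors, so the run is regular. Its limit pair is critical for $\Phi$ and has nearly maximal value. A polynomial on a product of spheres has finitely many critical values, so the value is maximal. ∎

## 4 Application to Gaussian Cost Matrices

From now on $C=W$ and $D^*=\operatorname{diag}(d_1,\dots,d_n)$. For real $s$, define

$$\psi(s)=\max_{0\le p\le1}\Big\{s(2p-1)-\tfrac57\big(p^{7/5}+(1-p)^{7/5}\big)\Big\}.$$

The maximizer $p(s)$ is unique, so $\psi'(s)=2p(s)-1$. It solves $p^{2/5}-(1-p)^{2/5}=2s$ for $|s|\le1/2$, and it equals $1$ exactly when $s\ge1/2$.

**Theorem 4.1 (Gaussian threshold).** As $n\to\infty$, we have $\sigma^*(W)/\eta\to1/2$ in probability. Moreover, fix $s\ge0$ and $\delta>0$, and let $\sigma=s\eta$. With probability tending to one, the following hold.

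1. For every start of rank $n$, both limits $B\in\{U,V\}$ satisfy
$$\left|\frac{\langle W,BB^T\rangle}{\mathrm{SDP}(W)}-\big(2p(s)-1\big)\right|\le\delta.\tag{7}$$
If $s>1/2$, the run converges to a factor of an exact solution of (1).
2. For any given ranks $r=r_n$ with $r/n^{2/5}\to\infty$, (7) holds for almost every start in $\mathcal X_r$ whose run is regular.

Section 4.1 computes the values of both relaxations, which will give (7) and the lower bound on $\sigma^*$. The upper bound requires exact equality of the two values, and it occupies Sections 4.2 and 4.3.

### 4.1 The Values of the Two Relaxations

Put $\varepsilon_n=n^{-1/30}$. The following lemma is proved in Appendix A.

**Lemma 4.2.** Fix $p_+,p_-\ge0$ with sum one. Let $\kappa=p_+^{7/5}+p_-^{7/5}$ and $v=\frac27\kappa\eta$. There are a random diagonal matrix $\Delta$ and random matrices $B_\pm$ such that $[B_+\ B_-]$ has unit rows and:

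1. $\Delta=\tilde O(n^{-1/5})$, $\ \frac1n\operatorname{tr}\Delta=\tilde O(\varepsilon_n\eta)$, and $\frac1n\operatorname{tr}\Delta^2=v+\tilde O(\varepsilon_n\eta)$.
2. $\lambda_{\min}(2I+\Delta\mp W)\ge p_\pm^{2/5}\eta-v-\tilde O(\varepsilon_n\eta)$.
3. $\frac1n\|B_\pm\|_F^2=p_\pm+\tilde O(\varepsilon_n)$ and $\frac1n\sum_\pm\langle B_\pm,(2I\mp W)B_\pm\rangle\le\frac57\kappa\eta+\tilde O(\varepsilon_n\eta)$.
4. If $p_+=1$, then $B_-=0$ and $\frac1n\|(2I+\Delta-W)B_+\|_F^2=\tilde O(\varepsilon_n\eta)$.

**Proposition 4.3.** For every fixed real $s$,

$$\tfrac1n\mathrm{SDP}(W)=2-\tfrac57\eta+\tilde O(\varepsilon_n\eta),\qquad\tfrac1n\mathrm{Gr}(W+s\eta I)=2+\psi(s)\eta+\tilde O(\varepsilon_n\eta).$$

*Proof.* For the first formula take $p_+=1$. Statement 3 of Lemma 4.2 gives the lower bound. Statement 2 gives a dual feasible matrix $(2-\eta+v+\tilde O(\varepsilon_n\eta))I+\Delta$, and hence the upper bound.

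For the second take $p_+=p(s)$. The pair $U=[B_+\ B_-]$, $V=[B_+\ {-B_-}]$ gives the lower bound. Put $\omega_\pm=\pm s-p_\pm^{2/5}$ and $\omega=\max(\omega_+,\omega_-)$. The optimality condition for $p(s)$ gives

$$\omega=p_+\omega_++p_-\omega_-=s(2p_+-1)-\kappa.$$

By statement 2, a matrix $D=(2+v+\omega\eta+\tilde O(\varepsilon_n\eta))I+\Delta$ satisfies $D\succeq\pm(W+s\eta I)$. Identity (4) gives the upper bound. ∎

### 4.2 The Dual Solution

Let $\Delta$ and $B_+$ be given by Lemma 4.2 with $p_+=1$. Define

$$e_i=d_i-2-\Delta_{ii},\qquad m_i=\min(e_i^2,|e_i|).$$

**Lemma 4.4.** We have $\sum_im_i=\tilde O(n\varepsilon_n\eta)$. In particular, for every fixed $z>2$, $\sum_i(d_i-z)_+\le n^{3/5}$ with overwhelming probability.

*Proof.* Put $S=D^*-W$ and $H=D^*+3I$. With overwhelming probability $0\preceq S\preceq H$, and $H\succeq I$ because $d_i\ge W_{ii}$. Then $SH^{-1}S\preceq S$, so

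$$\|H^{-1/2}SB_+\|_F^2\le\langle B_+,SB_+\rangle=\mathrm{SDP}(W)-\langle W,B_+B_+^T\rangle=\tilde O(n\varepsilon_n\eta).$$

We have $\operatorname{diag}(e_i)B_+=SB_+-(2I+\Delta-W)B_+$, and $B_+$ has unit rows. Lemma 4.2(4) therefore gives $\sum_ie_i^2/(d_i+3)=\tilde O(n\varepsilon_n\eta)$. Since $d_i+3\le6+|e_i|$, the first claim follows. For the second, $d_i>z$ implies $e_i\ge\max(d_i-z,(z-2)/2)$ for large $n$. ∎

**Lemma 4.5.** With overwhelming probability, every solution of (1) satisfies $\|X\|\le n^{9/10}$.

*Proof.* Put $\theta=n^{-1/10}$. Write each feasible $X$ with $\|X\|\ge\theta n$ as $nOMO^T$. Here $O$ is orthogonal, $M=\operatorname{diag}(\mu_a)\succeq0$ has trace one, and $\mu_1\ge\theta$. The Araki-Yamagami inequality [21] states that $\||Y|-|Y'|\|_F^2\le2\|Y-Y'\|_F^2$, where $|Y|=(Y^TY)^{1/2}$. Hence

$$\operatorname{Var}\langle W,X-X'\rangle=\tfrac2n\|X-X'\|_F^2\le4n\|OM-O'M'\|_F^2.$$

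By (G3), we may compare $\langle W,X\rangle$ with $2\sqrt n\langle\Gamma,OM\rangle$, where $\Gamma$ is standard Gaussian with rows $\gamma_i$. The matrix $\sqrt nOM^{1/2}$ has unit rows. So for any $c_i>0$, this process is at most

$$2\sum_i\|M^{1/2}\gamma_i\|\le\sum_ic_i^{-1}+\sum_a\mu_a\sum_ic_i\gamma_{ia}^2.$$

Let $\xi_i=\pm1$ according as $\gamma_{i1}^2$ is above or below its median. Put $c=\mathbb E\xi_i\gamma_{i1}^2>0$, $\tau=c\theta/4$, and $c_i=1-\tau\xi_i$. Then $\mathbb Ec_i^{-1}\le1+2\tau^2$. The inner sum has mean $n(1-c\tau)$ for $a=1$ and mean $n$ otherwise. Its largest deviation over $a$ has expectation $O(\sqrt{n\log n})$.

The expected supremum of $\langle W,X\rangle$ over these $X$ is thus at most $2n-c^2n^{4/5}/8+O(\sqrt{n\log n})$. Its fluctuations are $\tilde O(\sqrt n)$. Since $\mathrm{SDP}(W)\ge2n-O(n^{3/5})$ with overwhelming probability, none of these $X$ is optimal. ∎

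A single small $d_i$ could create an outlying eigenvalue of $D^*+W$. We exclude this by removing one vertex.

**Lemma 4.6.** For every $\delta\in(0,1/2)$, with overwhelming probability,

$$\min_id_i\ge2-\delta,\qquad\frac1n\sum_i\frac1{d_i-1}\le1+(1+\delta)\eta.\tag{8}$$

*Proof.* All estimates below hold with overwhelming probability, so for the first inequality it suffices to treat $i=n$. Let $W'$ be the leading $(n-1)\times(n-1)$ block of $W$, and let $w$ be the first $n-1$ entries of the last column. Let $B',D'$ be an optimal factor and the dual solution for $W'$, chosen as functions of $W'$. Lemma 4.5 and the second claim of Lemma 4.4 also apply to $W'$, by rescaling. In particular, Hanson-Wright shows that $h=B'^Tw$ has norm $1+o(1)$.

Write an optimal factor for $W$ as $\binom B{u^T}$, and let $D$ be the leading block of $D^*$. Put $u'=h/\|h\|$ and $\bar B=\binom{B'}{u'^T}$. With $S=D^*-W$ and $S'=D'-W'$, define

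$$g_1=\langle B,S'B\rangle=\mathrm{SDP}(W')-\langle W',BB^T\rangle,$$
$$g_2=\langle\bar B,S\bar B\rangle=\mathrm{SDP}(W)-\mathrm{SDP}(W')-2\|h\|-W_{nn}.$$

Complementary slackness gives $w^TBu=d_n-W_{nn}$. Therefore

$$d_n=W_{nn}+\|h\|+\tfrac12(g_1+g_2).\tag{9}$$

Fix $z>2$ and put $x=(zI-W')^{-1}w$. Since $w$ is independent of $W'$, the entries of $x$ and $w$ are $\tilde O(n^{-1/2})$. Also $x^Tw=\chi+o(1)$, where $\chi=(z-\sqrt{z^2-4})/2$.

Let $b_j$ be the rows of $B$, and let $Y$ have rows $x_j(u-\langle u,b_j\rangle b_j)$. These are orthogonal to the corresponding $b_j$. Lemma 4.5 gives $\sum_j\langle u,b_j\rangle^2\le n^{9/10}$, so $\|Y-xu^T\|_F=o(1)$. Since $S'B=(D'-D)B+wu^T$, we obtain

$$\langle Y,S'B\rangle=\sum_jx_jw_j(1-\langle u,b_j\rangle^2)=\chi+o(1).$$

By Lemma 4.4,

$$\langle Y,S'Y\rangle\le\langle Y,(zI-W')Y\rangle+\sum_j(D'_{jj}-z)_+x_j^2=\chi+o(1).$$

As $S'\succeq0$, it follows that $g_1\ge2\langle Y,S'B\rangle-\langle Y,S'Y\rangle\ge\chi-o(1)$.

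The first $n-1$ rows of $S\bar B$ form the matrix $(D-D')B'-wu'^T$. Repeat the computation with the test matrix whose rows are $-x_j(u'-\langle u',b'_j\rangle b'_j)$, followed by a zero row. This gives $g_2\ge\chi-o(1)$. By (9), $d_n\ge1+\chi-o(1)$. Taking $z$ close to $2$ proves the first inequality.

For the second, write $1/(1+t)=1-t+f(t)$ with $f(t)=t^2/(1+t)$. On $[-1/2,\infty)$ both $f'$ and $f''$ are bounded, and $f'(0)=0$. Thus

$$f(d_i-2)\le f(\Delta_{ii})+O(|\Delta_{ii}|\sqrt{m_i}+m_i).$$

By Lemmas 4.2 and 4.4 and Cauchy-Schwarz, the right side has average $\frac27\eta+o(\eta)$. By Proposition 4.3, $2-d_i$ has average $\frac57\eta+o(\eta)$. Adding these proves (8). ∎

### 4.3 Conditioning on the Solution

In this subsection $X$ is the almost surely unique solution, $\ell\le\sqrt{2n}$ is its rank, and $P$ is the orthogonal projection onto its kernel. We write $D=D^*$ and $S=D-W$, and regard $S=PSP$ as an operator on $\ker X$.

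The next lemma uses the normal bundle computation familiar from tube formulas [19]. Related curvature computations for random semidefinite programs appear in [22].

**Lemma 4.7.** Given $(X,D)$, the matrix $S$ has density proportional to

$$\exp\big(-\tfrac n4\|S-PDP\|_F^2\big)\,\mathcal J(S)\,\mathbf 1_{\{S\succ0\}}.\tag{10}$$

Here $\mathcal J$ is a polynomial, depending on $X$, that is positive and log-concave on $\{S\succ0\}$. The matrix $Z=\nabla\log\mathcal J(S)$ satisfies $Z\succeq0$ and $SZS\preceq\ell S$.

*Proof.* The feasible matrices of rank $\ell$ form a smooth manifold. Indeed, diagonal congruences show that the diagonal map is a submersion on the positive semidefinite matrices of rank $\ell$ at these points. The normal space at $X$ is

$$\{D-S: D\text{ diagonal},\ S=S^T,\ SX=0\},$$

and $(D,S)$ are linear coordinates on it. The point $X$ is optimal for $W$ exactly when $W$ lies in this space with $S\succeq0$.

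On the normal bundle, the Jacobian of $(X,W)\mapsto W$ is the absolute determinant of the second fundamental form in the direction $W$. Along a curve $X(t)=B(t)B(t)^T$ in the manifold, with $B(t)\in\mathcal X_\ell$,

$$\frac{d^2}{dt^2}\Big|_{t=0}\langle W,X(t)\rangle=-2\langle K,SK\rangle,\qquad K=P\dot B=P\dot XB(B^TB)^{-1}.$$

So the Jacobian $\mathcal J(S)$ is the determinant of a positive semidefinite quadratic form that depends linearly on $S$. It is therefore a log-concave polynomial. For $\ell=1$ it is the empty determinant $1$.

Almost every $W$ has exactly one preimage with $S\succeq0$, over all ranks. The area formula shows that $(X,W)$ has density proportional to $e^{-n\|W\|_F^2/4}\mathcal J(S)\mathbf 1_{\{S\succeq0\}}$ on each normal bundle. Fixing $X$ and $D$ gives (10). The points $X$ with $\mathcal J\equiv0$ carry no mass. At all others, $\dot X\mapsto K$ is injective, so $\mathcal J>0$ on $\{S\succ0\}$.

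Choose a basis $K_\alpha$ of the image of $\dot X\mapsto K$ that is orthonormal for $\langle K,SK'\rangle$. Differentiating the determinant gives $Z=\sum_\alpha K_\alpha K_\alpha^T\succeq0$. Let $u_1,\dots,u_\ell$ be an orthonormal basis of $\mathbb R^\ell$. By Bessel's inequality,

$$y^TSZSy=\sum_{b=1}^\ell\sum_\alpha\langle K_\alpha,Syu_b^T\rangle^2\le\ell\,y^TSy.\qquad∎$$

Hargé's inequality will control the fluctuations of $S$. We next control its mean.

**Lemma 4.8.** Let $\bar S=\mathbb E[S\mid X,D]$ and $R=\bar S-PDP$. Then $R\succeq0$ and $\mathbb E\operatorname{tr}R=O(\sqrt n)$. For large $n$, we have $\|R\|\le1/2$ whenever $\min_id_i\ge1.9$.

*Proof.* Write $\mathbb E'$ for expectation under (10), and let $y\in\ker X$ be a unit vector. A line in the direction $yy^T$ meets the positive definite cone in a set that is empty or a right half-line. The density vanishes at infinity, so its derivative in this direction has a nonpositive integral over the cone. This gives

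$$0\le\mathbb E'y^TZy\le\tfrac n2\,y^TRy.\tag{11}$$

Thus $R\succeq0$. Since $S-PDP=-PWP$ and $\mathbb E\operatorname{tr}W=0$,

$$\mathbb E\operatorname{tr}R=\mathbb E\operatorname{tr}((I-P)W)\le\sqrt{2n}\,\mathbb E\|W\|=O(\sqrt n).$$

The substitution $S\mapsto(I+tyy^T)S(I+tyy^T)$ preserves the cone and has Jacobian $(1+t)^{n-\ell+1}$. Apply it to the integral of (10), and differentiate at $t=0$. This is legitimate because the integrand is a Gaussian times a polynomial. We get

$$n\,\mathbb E'y^T(S-PDP)Sy=n-\ell+1+2\,\mathbb E'y^TZSy.\tag{12}$$

Let $y$ be a top eigenvector of $R$, and put $\beta=\|R\|\,y^T\bar Sy$. Since $\mathbb E'\|Sy\|^2\ge\|\bar Sy\|^2$, the left side of (12) is at least $n\beta$. By Cauchy-Schwarz, (11) and Lemma 4.7,

$$\mathbb E'y^TZSy\le(\mathbb E'y^TZy)^{1/2}(\mathbb E'y^TSZSy)^{1/2}\le\sqrt{n\ell\beta/2}.$$

Hence $\beta\le1+\sqrt{2\ell\beta/n}$, so $\beta\le1+o(1)$. If $\min_id_i\ge1.9$, then $\beta\ge\|R\|(1.9+\|R\|)$, which forces $\|R\|\le1/2$. ∎

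**Proposition 4.9.** For every $\delta>0$, $\ \mathbb P\big(2\sigma^*(W)>(1+3\delta)\eta\big)\to0$.

*Proof.* We may assume $\delta\le10^{-3}$. The matrix

$$W_0=W-PWP=D-PDP$$

is a function of $(X,D)$ and has rank at most $2\ell$. Suppose (8) holds and $\|W\|\le2+\delta$. A unit vector $y$ in the range of $X$ has $y^TWy=y^TDy\ge2-\delta$. Therefore $\|PWy\|^2\le(2+\delta)^2-(2-\delta)^2=8\delta$. It follows that $W_0\succeq-\frac1{10}I$.

Let $\mathcal G$ be the event that (8) holds and

$$-\tfrac1{10}I\preceq W_0\preceq6I,\qquad\operatorname{tr}R\le n^{0.55}.$$

It is determined by $(X,D)$. By Lemmas 4.6 and 4.8 and Markov's inequality, its probability tends to one. Condition on $(X,D)$ in $\mathcal G$, and put $H=D-I+W_0-R$. Then $H\succeq\frac13I$ and

$$-W-D=(S-\bar S)-H-I.\tag{13}$$

The nuclear norm of $W_0-R$ is $O(n^{0.55})$. The resolvent identity and (8) give

$$\tfrac1n\operatorname{tr}H^{-1}\le\tfrac1n\operatorname{tr}(D-I)^{-1}+O(n^{-0.45})\le1+(1+2\delta)\eta.$$

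Let $\widetilde W$ be an independent copy of $W$, and let $g$ be a standard Gaussian vector. On the unit sphere, the increments of $y^T\widetilde Wy$ have variance at most $4\|y-y'\|^2/n$. By (G3),

$$\mathbb E\lambda_{\max}(\widetilde W-H)\le\mathbb E\max_{\|y\|=1}\Big\{\frac{2\,g^Ty}{\sqrt n}-y^THy\Big\}\le\frac1n\operatorname{tr}H^{-1}.$$

Consider the convex function $\varphi(Y)=\big(\lambda_{\max}(Y-H)-1-(1+2\delta)\eta\big)_+$. Gaussian concentration gives $\mathbb E\varphi(\widetilde W)=O(n^{-1/2})$. By Lemma 4.7, (G4) and Jensen's inequality,

$$\mathbb E[\varphi(S-\bar S)\mid X,D]\le\mathbb E\varphi(P\widetilde WP)\le\mathbb E\varphi(\widetilde W)=O(n^{-1/2}).$$

By (3) and (13), $\varphi(S-\bar S)=(2\sigma^*-(1+2\delta)\eta)_+$. Since $n^{-1/2}=o(\eta)$, Markov's inequality finishes the proof. ∎

### 4.4 Proof of Theorem 4.1

For $s<1/2$ we have $\psi(s)>s-\frac57$. Proposition 4.3 then gives $\mathrm{Gr}(W+s\eta I)>\mathrm{SDP}(W)+ns\eta$ with overwhelming probability. By Lemma 3.1, $\sigma^*>s\eta$. Together with Proposition 4.9, this proves $\sigma^*/\eta\to1/2$. Exact convergence for $s>1/2$ follows from Theorem 3.3.

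It remains to prove (7). In both cases of the theorem, Theorems 3.3 and 3.5 give $\Phi(U,V)\ge\mathrm{Gr}(A)-o(n\eta)$, uniformly over the starts considered. For fixed $t>0$,

$$\Phi(U,V)\pm t\eta\langle U,V\rangle\le\mathrm{Gr}(W+(s\pm t)\eta I).$$

Proposition 4.3 therefore yields

$$\frac{\psi(s)-\psi(s-t)}t-o(1)\le\frac{\langle U,V\rangle}n\le\frac{\psi(s+t)-\psi(s)}t+o(1).$$

Letting $t\downarrow0$ gives $\langle U,V\rangle/n=2p(s)-1+o(1)$. Since $\langle V,WU\rangle=2n-o(n)$ and $\|W\|\le2+o(1)$, expanding the square gives $\|WU-2V\|_F^2=o(n)$. Hence $\langle W,UU^T\rangle=2\langle U,V\rangle+o(n)$, and the same holds for $V$. Dividing by $\mathrm{SDP}(W)=2n-o(n)$ proves (7). ∎

## 5 Conclusion

The shift that GFW needs is determined by the matrix $D^*+C$. For Gaussian costs it is smaller than the convexifying shift by a factor of order $n^{2/5}$. Below it, the iterates divide their mass between the two ends of the spectrum, and the part at the lower end changes sign at every step. We have not proved that almost every run of rank $r<n$ is regular, and we give no bound on the number of iterations. Both questions remain for further work.

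## Appendix A. Approximate Primal and Dual Solutions

We prove Lemma 4.2. As in [11], the primal solution starts from extreme eigenvectors. To obtain the exact constant, we weight them and add a resolvent correction before normalizing the rows.

**Weights.** Let $(\lambda_j,o_j)$ be the eigenpairs of $W$. For an index set $\mathcal I$, let $O_{\mathcal I}$ have columns $o_j$, $j\in\mathcal I$. We condition on eigenvalues satisfying (G1). Define

$$x_j^\pm=2\mp\lambda_j,\qquad\mu_j^\pm=c\,\big(p_\pm^{2/5}\eta-\max(x_j^\pm,0)\big)_+,\qquad\mu_j=\mu_j^++\mu_j^-,$$

where $c$ is chosen so that $\sum_j\mu_j=1$. At distance $x$ from an edge, the semicircle density is $\pi^{-1}\sqrt x\,(1+O(x))$. We have $n\eta^{5/2}=15\pi/4$ and

$$\int_0^1(1-x)\sqrt x\,dx=\tfrac4{15},\qquad\int_0^1(1-x)^2\sqrt x\,dx=\tfrac{16}{105}.$$

Thus (G1) gives $c=1+\tilde O(\eta)$, $\ \sum_j\mu_j^\pm=p_\pm+\tilde O(\eta)$, and

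$$\sum_j(\mu_j^\pm)^2=\tfrac47p_\pm^{7/5}\eta+\tilde O(\eta^2),\qquad\sum_jx_j^\pm\mu_j^\pm=\tfrac37p_\pm^{7/5}\eta+\tilde O(\eta^2).\tag{14}$$

The set $J=\{j:\mu_j>0\}$ has size of order $n^{2/5}$. The matrix $M=\operatorname{diag}(\mu_j)_{j\in J}$ has norm $O(\eta)$.

**The diagonal matrix.** Realize $O_J$ as $\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times|J|$ standard Gaussian matrix with rows $\gamma_i$. Given $\Gamma$, the other eigenvectors are a Haar basis of the range of $\Pi=I-O_JO_J^T$. Set

$$\Delta_{ii}=\tfrac12(\gamma_i^TM\gamma_i-1).$$

These entries are independent and centered, with variance $\frac12\|M\|_F^2=v+\tilde O(\eta^2)$. Hanson-Wright and Bernstein give

$$\Delta=\tilde O(n^{-1/5}),\qquad\tfrac1n\operatorname{tr}\Delta=\tilde O(n^{-7/10}),\qquad\tfrac1n\operatorname{tr}\Delta^2=v+\tilde O(n^{-4/5}).$$

This proves statement 1.

Gaussian moments give $\mathbb E\Delta_{ii}\gamma_i\gamma_i^T=M$ and $\mathbb E\Delta_{ii}^2\gamma_i\gamma_i^T=\frac12\|M\|_F^2I+2M^2$. For $q=0,1,2$, the matrix $\Delta_{ii}^q\gamma_i\gamma_i^T$ is $\tilde O(n^{(2-q)/5})$, and its second moment has norm $\tilde O(n^{(2-2q)/5})$. After truncation, matrix Bernstein shows that $\Gamma^T\Delta^q\Gamma/n$ is within $\tilde O(n^{-q/5-3/10})$ of its mean. Consequently,

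$$O_J^T\Delta O_J=M+\tilde O(n^{-1/2}),\qquad O_J^T\Delta^2O_J=vI+\tilde O(n^{-7/10}).$$

Let $\mathcal I\supseteq J$ be determined by the eigenvalues. Applying (G2) to the remaining blocks, conditionally on $\Gamma$, gives

$$\begin{aligned}O_{\mathcal I}^T\Delta O_{\mathcal I}&=\operatorname{diag}(\mu_j)_{j\in\mathcal I}+\tilde O\big(n^{-1/5}\sqrt{|\mathcal I|/n}\big),\\O_{\mathcal I}^T\Delta^2O_{\mathcal I}&=vI+\tilde O\big(n^{-2/5}\sqrt{|\mathcal I|/n}\big).\end{aligned}\tag{15}$$

**The dual bound.** Define

$$\mathcal I_\pm=J\cup\{j:x_j^\pm\le n^{-1/3}\},\qquad G_\pm=\sum_{j\notin\mathcal I_\pm}\frac{o_jo_j^T}{x_j^\pm}.$$

The semicircle integral of $1/(2-\lambda)$ equals one. So (G1) gives

$$|\mathcal I_\pm|=O(\sqrt n),\quad\tfrac1n\operatorname{tr}G_\pm=1+\tilde O(n^{-1/6}),\quad\|G_\pm\|\le n^{1/3},\quad\|G_\pm\|_F=O(n^{7/12}).\tag{16}$$

We prove statement 2 for the sign $+$, omitting it from the notation. The other sign is identical. Three estimates are needed.

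First, $x_j+\mu_j\ge p_+^{2/5}\eta-\tilde O(n^{-2/3})$ for every $j$. Hence (15) gives

$$O_{\mathcal I}^T(2I+\Delta-W)O_{\mathcal I}\succeq\big(p_+^{2/5}\eta-\tilde O(n^{-9/20})\big)I.\tag{17}$$

Second, divide the indices outside $\mathcal I$ into $O(\log n)$ dyadic blocks $t<x_j\le2t$, with $t\ge n^{-1/3}$. For two blocks with $t\le t'$, apply (15) to $J\cup\{j:x_j\le2t'\}$, which has size $O(nt'^{3/2})$. The corresponding block of $G^{1/2}\Delta G^{1/2}$ is $\tilde O(n^{-1/5}t'^{3/4}/\sqrt{tt'})=\tilde O(\varepsilon_n)$. Summing over the blocks gives

$$G^{1/2}\Delta G^{1/2}=\tilde O(\varepsilon_n).\tag{18}$$

Third, condition on $\Gamma$ and $O_{\mathcal I}$. On the orthogonal complement of the columns of $O_{\mathcal I}$, the matrix $G$ is a Haar conjugate of a fixed matrix. By (G2) and (16), its compression to a fixed subspace of that complement of dimension $O(\sqrt n)$ is $I+\tilde O(n^{-1/6})$. Together with (15), this gives

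$$O_{\mathcal I}^T\Delta G\Delta O_{\mathcal I}\preceq\big(v+\tilde O(n^{-1/6}\eta)\big)I.\tag{19}$$

Now write $y=y_1+y_2$, with $y_1$ in the span of $O_{\mathcal I}$ and $y_2$ orthogonal to it. By (18) and $\eta\|G\|=O(n^{-1/15})$,

$$y_2^T(2I+\Delta-W)y_2\ge\eta\|y_2\|^2+(1-\tilde O(\varepsilon_n))\,y_2^T(2I-W)y_2.$$

Completing the square in $y_2$ and using (17) and (19), we obtain

$$y^T(2I+\Delta-W)y\ge\big(p_+^{2/5}\eta-v-\tilde O(\varepsilon_n\eta)\big)\|y_1\|^2+\eta\|y_2\|^2.$$

This proves statement 2.

**The primal bound.** Put

$$F_\pm=\sqrt n\,O_J\operatorname{diag}(\mu_j^\pm)_{j\in J}^{1/2},\qquad E_\pm=G_\pm\Delta F_\pm,$$

and denote their rows by $f_i^\pm$ and $z_i^\pm$. We have $\|F_\pm\|=O(n^{3/10})$ and $\|F_\pm\|_F\le\sqrt n$. From $\Gamma^T\Gamma/n=I+\tilde O(n^{-3/10})$,

$$\|f_i^+\|^2+\|f_i^-\|^2=1+2\Delta_{ii}+\tilde O(n^{-3/10}).\tag{20}$$

The rows of $O_J$ are $\tilde O(n^{-3/10})$, and $O_J^T\Delta O_J=\tilde O(\eta)$. So row $i$ of $\Pi\Delta F_\pm$ is $\Delta_{ii}f_i^\pm+\tilde O(\eta)$.

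Given $\Gamma$, each $G_\pm$ is a Haar conjugate on the range of $\Pi$. By (G2) in dimension two, vectors $y,y'$ determined by $\Gamma$ satisfy

$$y^TG_\pm y'=(1+\tilde O(n^{-1/6}))\,y^T\Pi y'+\tilde O(n^{-5/12}\|y\|\|y'\|).$$

Let $y$ be the $i$th coordinate vector. Take first $y'=\Delta F_\pm f_i^\pm$, which has norm $\tilde O(n^{1/10})$, and then let $y'$ run over the columns of $\Delta F_\pm$. This gives

$$\langle z_i^\pm,f_i^\pm\rangle=\Delta_{ii}\|f_i^\pm\|^2+\tilde O(n^{-3/10}),\qquad\|z_i^\pm\|^2=\tilde O(\eta+n^{-5/6}\|\Delta F_\pm\|_F^2)=\tilde O(n^{-7/30}).$$

By (20), the rows of $[F_+-E_+\ \ F_--E_-]$ have squared norms $1+\tilde O(n^{-7/30})$. Define $[B_+\ B_-]$ by normalizing these rows. Then

$$\|B_\pm-(F_\pm-E_\pm)\|_F=\tilde O(\varepsilon_n\sqrt{n\eta}),\tag{21}$$

and $\|B_\pm\|_F^2/n=p_\pm+\tilde O(\varepsilon_n)$.

The columns of $F_\pm$ and $E_\pm$ lie in orthogonal invariant subspaces of $W$. By (14) and (19),

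$$\begin{aligned}\tfrac1n\langle F_\pm-E_\pm,(2I\mp W)(F_\pm-E_\pm)\rangle&=\sum_jx_j^\pm\mu_j^\pm+\tfrac1n\langle\Delta F_\pm,G_\pm\Delta F_\pm\rangle\\&\le\tfrac37p_\pm^{7/5}\eta+p_\pm v+\tilde O(\varepsilon_n\eta).\end{aligned}$$

The two bounds add up to $\frac57\kappa\eta+\tilde O(\varepsilon_n\eta)$. They transfer to $B_\pm$ by (21) and the triangle inequality for the positive semidefinite forms $(2+n^{-1/2})I\mp W$. This proves statement 3.

Finally, let $p_+=1$. Then $B_-=0$, and

$$(2I+\Delta-W)(F_+-E_+)=(2I-W)F_++O_{\mathcal I_+}O_{\mathcal I_+}^T\Delta F_+-\Delta E_+.$$

The first two terms have Frobenius norm $\tilde O(\eta\sqrt n)$, by the choice of weights and (15). The last has Frobenius norm $\tilde O(n^{-7/60}\sqrt{n\eta})$. Together with (21), this proves statement 4. ∎
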